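# On the Sample Size Needed to Estimate Power-Law Behavior from the Spectrum of a Concentration Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately the power-law exponent of the eigenvalues of an $n\times n$ inverse covariance matrix can be estimated from $T$ independent Gaussian observations. We assume that the eigenvalues are at least one, that the exponent lies in a compact subinterval of $(2,3)$, and that a second-order condition holds with index $\rho\le1$, range $n^\gamma$ with $\gamma\le 1/4$, and a sufficiently large constant. For large $n$ and every $T$, we show that the minimax error is of order
$$\Big(n^{-\gamma}+\Big(1-\frac Tn\Big)_+\frac{\log^2(en/T)}{\log^2 n}\Big)^{\rho}.$$
Thus slightly fewer than $n$ observations give the same rate as knowing the matrix exactly, whereas $0.99\,n$ observations give only a logarithmic rate. The optimal estimator uses only the sample eigenvalues. In the partial correlation network model it estimates the degree exponent at the same rate, for every network whose degrees satisfy the second-order condition. In that model it is rate optimal among eigenvalue-based estimators when $T\ge n-n/\log n$, and optimal up to a logarithmic factor otherwise.

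**Keywords:** Partial Correlation Networks, Power-Law, Spectrum Estimation, Minimax Rates

**JEL:** C13, C38, C55

## 1 Introduction

Financial panels often contain nearly as many series as dates. Estimating the network behind such a panel is a demanding task, and it is natural to look for summaries of interconnectedness that can be obtained more directly.

Barigozzi, Brownlees, and Lugosi (2017) propose one. In their model the inverse covariance matrix, or concentration matrix, is an affine function of the Laplacian of a power-law random graph. They prove that its largest eigenvalues track the largest degrees. On this basis they estimate the degree exponent by fitting a power law to the largest eigenvalues of an estimated concentration matrix, in panels with up to $n=1234$ series and about $T=2000$ dates. Their theorem, however, concerns population eigenvalues. The large eigenvalues of the concentration matrix correspond to the small eigenvalues of the covariance matrix. Sampling distorts these severely when $T$ is close to $n$, and the smallest sample eigenvalues are zero when $T<n$.

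This paper determines how much the sample spectrum reveals about the exponent. We work with independent Gaussian observations, an exponent between two and three, and a second-order condition of the kind used in extreme value theory.

Our main result is the minimax rate of estimation, up to constant factors, for every sample size, over all concentration matrices whose spectrum is bounded below and follows such a power law. The rate changes abruptly at $T=n$. For $T\ge n$, and for $T$ slightly below $n$, it equals the rate available to someone who knows the matrix. For $n/2\le T<n$ there is a horizon of order $n\log^2n/(n-T)$, and a change in the exponent beyond this level can be concealed. Consistent estimation is possible if and only if $T\ge n^{1-o(1)}$. The upper bound also applies to the network model, with no randomness assumed for the network. For estimators based on eigenvalues, unweighted forests give a matching lower bound when $T\ge n-n/\log n$, and one within a logarithmic factor for smaller $T$.

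As an illustration, we show that the estimator of Hill (1975) does not achieve this. When $T=n$, the population eigenvalues are uniformly integrable, and the estimator uses the $k$ largest sample eigenvalues with $\log n\ll k\ll n$, it converges to $3/2$ whatever the true exponent.

The paper is related to the literature on estimating a population spectrum, which includes El Karoui (2008), Ledoit and Wolf (2015), and Kong and Valiant (2017). These works control weak or average errors in the covariance spectrum. Our problem calls for relative accuracy on a vanishing fraction of eigenvalues that tend to zero. Cai, Liang, and Zhou (2015) find the optimal rate for the log-determinant when $T\ge n$ and prove inconsistency when $T<n$. Eldan (2011) shows that estimating an entry of a general concentration matrix takes a sample size proportional to $n$. When degrees are observed, the Hill estimator is analyzed by Bhattacharjee and Schulte (2019). Power-law spectra of random graphs are studied by Chung, Lu, and Vu (2003), and Zhan, Chen, and Yeung (2010) compare Laplacian eigenvalues with degrees in mean square. We know of no earlier minimax rate for the tail exponent of a concentration spectrum.

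Several ingredients come from elsewhere. The second-order condition and the perturbation of the exponent follow Hall and Welsh (1984). Pairing polynomial approximation with moment matching goes back to Lepski, Nemirovski, and Spokoiny (1999), and the use of Chebyshev polynomials near an endpoint is as in Wu and Yang (2019). The expected characteristic polynomial of a Wishart matrix is classical, and is an instance of the finite free convolution of Marcus, Spielman, and Srivastava (2022). Likelihood ratios averaged over a random direction appear in Onatski, Moreira, and Hallin (2013). The main new steps are two bounds, Propositions 1 and 2, that remain effective when $T/n\to1$ and the covariance matrix is badly conditioned.

Section 2 sets out the framework, the theorems and their proofs. Section 3 treats the Hill estimator and Section 4 concludes. Auxiliary results are proved in the Appendix.

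## 2 Framework

### 2.1 Power-Law Concentration Matrices

We observe independent vectors $Y_1,\dots,Y_T\in\mathbb R^n$ with distribution $N(0,\Sigma)$. The concentration matrix $K=\Sigma^{-1}$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Let $S=\sum_{t=1}^TY_tY_t'$. We call an estimator *eigenvalue-based* if it depends on the data only through the eigenvalues of $S$.

Throughout, we fix
$$2<\beta_0<\beta_1<3,\qquad \rho\in(0,1],\qquad \gamma\in(0,1/4],\qquad M\ge1,\qquad \phi>0 .$$
Unless stated otherwise, constants may depend on these parameters but not on $n$ or $T$, and $C$ may change from line to line.

**Definition 1.** (POWER-LAW SEQUENCE) *Nonnegative numbers $x_1,\dots,x_n$ follow a power law with exponent $\beta\in[\beta_0,\beta_1]$ if, for some $c\in[1/M,M]$,*
$$\Big|\frac1n\#\{i:x_i>y\}-c\,y^{1-\beta}\Big|\le M\min(y,n^\gamma)^{1-\beta-\rho}\qquad\text{for all }y\ge1. \tag{1}$$

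Up to level $n^\gamma$, condition (1) allows a relative error of order $y^{-\rho}$. Beyond that level the tolerance stops shrinking, which leaves room for random fluctuations and for a cutoff.

**Definition 2.** (SPECTRAL CLASS) *The class $\mathcal S$ consists of the pairs $(K,\beta)$ such that $\lambda_n\ge1$ and the eigenvalues of $K$ follow a power law with exponent $\beta$.*

**Definition 3.** (NETWORK CLASS) *The class $\mathcal G$ consists of the pairs $(K,\beta)$ such that $K=I+\phi L$, where $L$ is the Laplacian of a simple graph on $n$ vertices whose degrees follow a power law with exponent $\beta$.*

Definition 2 formalizes the working assumption in the empirical section of Barigozzi *et al.* (2017). Definition 3 is their partial correlation network model with the variance parameter normalized to one. Their random graph with maximum weight $n^\alpha$, $\alpha<1/2$, satisfies (1) with probability tending to one, with $\rho=1$, $\gamma=\min\{1/4,\alpha(\beta-1)/\beta\}$ and $M$ large (Proposition 7 in the Appendix).

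### 2.2 Power-Law Concentration Matrices and Sample Size

The sample size enters the results through
$$h=\Big(1-\frac Tn\Big)_+,\qquad J=\frac{\log n}{1+\log\max(1,n/T)} .$$

**Theorem 1.** *There is an eigenvalue-based estimator $\widehat\beta$, constructed from $n,T,\gamma,\beta_0,\beta_1$ and the data, such that for all large $n$ and all $T\ge1$,*
$$\sup_{(K,\beta)\in\mathcal S\cup\mathcal G}\mathbb E|\widehat\beta-\beta|\le C\Big(n^{-\gamma}+\frac h{J^2}\Big)^{\rho}.$$

**Theorem 2.** *Suppose that $M$ is large enough in terms of the other fixed parameters. Then the following hold for all large $n$ and all $T\ge1$.*

*(i) Every estimator $\widetilde\beta$ satisfies*
$$\sup_{(K,\beta)\in\mathcal S}\mathbb E|\widetilde\beta-\beta|\ge \frac1C\Big(n^{-\gamma}+\frac h{J^2}\Big)^{\rho}.$$

*(ii) Every eigenvalue-based estimator $\widetilde\beta$ satisfies*
$$\sup_{(K,\beta)\in\mathcal G}\mathbb E|\widetilde\beta-\beta|\ge \frac1C\Big(n^{-\gamma}+\frac{\min(h,1/J)}{J^2}\Big)^{\rho}.$$

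The minimax rate over $\mathcal S$ is therefore as follows.

| Sample size | Minimax rate |
|---|---|
| $T\ge n-n^{1-\gamma}\log^2n$ | $n^{-\gamma\rho}$ |
| $n/2\le T\le n-n^{1-\gamma}\log^2n$ | $\big((n-T)/(n\log^2n)\big)^{\rho}$ |
| $T\le n/2$ | $\big(\log(n/T)/\log n\big)^{2\rho}$ |

We make three comments. First, the term $n^{-\gamma\rho}$ is unavoidable even when $K$ is known, because (1) determines $\beta$ only to this accuracy. Sampling leaves this rate unchanged exactly when $(n-T)_+=O(n^{1-\gamma}\log^2n)$. This range includes sample sizes for which $S$ is singular.

Second, eigenvalue-based inference on networks has the same thresholds. The rate $n^{-\gamma\rho}$ is attained in the same range, the error is at best logarithmic when $T/n$ is bounded away from one from above, and uniform consistency is possible if and only if $T\ge n^{1-o(1)}$.

Third, part (ii) says nothing about estimators that use the coordinates of the data, such as the individual sample variances. It describes the limits of the spectral approach in the network model.

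We now outline the proofs. The coefficients of the characteristic polynomial of $S$, suitably rescaled, estimate the first $T$ coefficients for $\Sigma$ within polynomial factors. This gives $\log\det(I+w\Sigma)$ with an error of only $O(\log n)$, for all $w$ up to about $(1-h)/h$. We can afford to differentiate this estimate about $J$ times. Polynomials of degree $J$ resolve a fraction $1/J^2$ of an interval near its endpoint, so we reach eigenvalues of $K$ of size $J^2/h$.

For the lower bound, we write the Gram matrix of the observations as a sum of independent terms, one for each eigenvalue of $\Sigma$. The moderate eigenvalues act as noise. They make the law of the sum nearly analytic in each small eigenvalue, on a disc of radius at least a constant times $h$. Two random spectra whose small eigenvalues agree in about $J$ expected moments are then indistinguishable.

### 2.3 Proof of Theorem 1

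Let $e_j(\cdot)$ denote the $j$-th elementary symmetric function of the eigenvalues of a matrix, and let $(T)_j=T(T-1)\cdots(T-j+1)$. Define
$$\widehat e_j=\frac{e_j(S)}{(T)_j},\qquad \widehat F(w)=\log\sum_{j=0}^{\min(n,T)}\widehat e_j\,w^j .$$

**Proposition 1.** (CHARACTERISTIC POLYNOMIAL) *There is an absolute constant $C$ such that, for every positive definite $\Sigma$, $n\ge2$ and $T\ge1$, the following hold with probability at least $1-2/n$.*

*(a) $|\log\widehat e_j-\log e_j(\Sigma)|\le C\log n$ for all $j\le\min(n,T)$.*

*(b) $|\widehat F(w)-\log\det(I+w\Sigma)|\le C\log n$ for all $w\ge0$ such that $\sum_iw/(w+\lambda_i)\le T$.*

*Proof.* We may assume that $\Sigma$ is diagonal. Write $S=\Sigma^{1/2}GG'\Sigma^{1/2}$, where $G$ is an $n\times T$ standard Gaussian matrix, and let $G_A$ consist of the rows of $G$ indexed by $A$. Summing principal minors gives
$$\widehat e_j=\sum_{|A|=j}\xi_A\prod_{i\in A}\lambda_i^{-1},\qquad \xi_A=\frac{\det(G_AG_A')}{(T)_j}.$$
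Hence $\widehat e_j/e_j(\Sigma)$ is a convex combination of the $\xi_A$.

Each $\xi_A$ is distributed as a product of independent variables $\chi^2_\nu/\nu$, for $\nu=T-j+1,\dots,T$. In particular $\mathbb E\xi_A=1$. For every $\nu\ge1$,
$$\mathbb E(\chi_\nu^2/\nu)^{-1/4}=(\nu/2)^{1/4}\,\frac{\Gamma(\nu/2-1/4)}{\Gamma(\nu/2)}\le e^{C/\nu}.$$
There are at most $n$ distinct values of $\nu$, so $\mathbb E\xi_A^{-1/4}\le(en)^C$. By Jensen's inequality the same bound holds for the convex combination. Markov's inequality in both directions and a union bound over $j$ prove (a).

For (b), observe that
$$\frac{\sum_{j\le\min(n,T)}e_j(\Sigma)w^j}{\det(I+w\Sigma)}=\mathbb P(Z\le T),$$
where $Z$ is a sum of independent Bernoulli variables with means $w/(w+\lambda_i)$. This probability is one if $T\ge n$. If $T<n$ and $\mathbb EZ\le T$, it is at least $1/(T+1)\ge1/n$ by Markov's inequality. Now apply (a). $\square$

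We work on the event of Proposition 1 and write $a=\beta-1$. Let $k=\lfloor J/2000\rfloor$. If $k=0$ and $n$ is large, then $h\ge1/2$ and the bound in the theorem is bounded away from zero, so $\widehat\beta=\beta_0$ suffices. Assume $k\ge1$ and put
$$\bar h=\max(h,k^2n^{-\gamma}),\qquad x=\frac{k^2}{\bar h},\qquad w_0=\frac{1-\bar h}{\bar h},\qquad v_i=\frac1{1+\bar h(\lambda_i-1)} .$$
For large $n$ we have $0<\bar h<1$, $1\le x\le n^\gamma$ and $1/x\le C(n^{-\gamma}+h/J^2)$. It is enough to estimate $a$ with error $O(x^{-\rho})$.

*Power sums.* Let $u_i=w_0/(w_0+\lambda_i)=(1-\bar h)v_i$. Since $v_i\le1$, we have $\sum_iu_i\le(1-\bar h)n\le T$. Thus Proposition 1(b) applies to all $w\le w_0$. For $0\le\theta<1$,
$$\log\det\big(I+(1-\theta)w_0\Sigma\big)=\log\det(I+w_0\Sigma)-\sum_{j\ge1}\frac{\theta^j}{j}(1-\bar h)^j\sum_iv_i^j. \tag{2}$$

Let $d=\lceil(\log n)/25\rceil$ and $\eta=e^{-25}$. On $[0,\eta]$ the terms of (2) with $j>d$ add up to at most $2n\eta^{d+1}\le1$. Interpolate $\theta\mapsto\widehat F((1-\theta)w_0)$ by a polynomial of degree $d$ at the points $\eta l/d$, $l=0,\dots,d$. For the nodes $l/d$, the absolute values of all coefficients of all Lagrange basis polynomials add up to at most
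$$\sum_{l=0}^d\frac{2^dd^d}{l!(d-l)!}\le(4e)^d\le Cn^{1/10}.$$
So the coefficient of $\theta^j$ in the interpolant differs from that in (2) by at most $Cn^{1/10}\eta^{-j}\log n$. This yields estimates of $\sum_iv_i^j$, for $1\le j\le d$, with error at most
$$Cn^{1/10}(\log n)^2\big(\eta(1-\bar h)\big)^{-j}. \tag{3}$$

*Tail statistics.* For $s>0$ define
$$\omega(s)=k\arctan\frac1{k\sqrt s},\qquad \psi_0(s)=s^5\sin^{10}\omega(s),\qquad \psi_1(s)=s^4\sin^{10}\omega(s), \tag{4}$$
and set $\psi_0(0)=\psi_1(0)=0$. Let $\Psi_l=\sum_i\psi_l((\lambda_i-1)/x)$ for $l=0,1$.

By Proposition 4(a), the $i$-th term of $\Psi_l$ is a polynomial in $v_i$ of degree at most $5k\le d$, whose coefficients have absolute sum at most $6^{5k}$. Substituting the estimated power sums gives estimates $\widehat\Psi_l$. Since $1/(1-\bar h)\le\max(2,n/T)\le n^{1/J}$ and $6/\eta\le e^{27}\le n^{27/J}$, bound (3) shows that
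$$|\widehat\Psi_l-\Psi_l|\le Cn^{1/10}(\log n)^2\,n^{140k/J}\le Cn^{1/4}\le Cnx^{-a-\rho}.$$
The last step uses $x\le n^{1/4}$ and $a+\rho<3$.

*The exponent.* Let $I_l(a)=\int_0^\infty\psi_l(s)s^{-a-1}ds$. Proposition 5 applies to both $\mathcal S$ and $\mathcal G$ and gives
$$\widehat\Psi_l=nx^{-a}\big(c_K\,a\,I_l(a)+O(x^{-\rho})\big),\qquad l=0,1, \tag{5}$$
with $1/C\le c_K\le C$. Put $R=I_1/I_0$. Let $\widehat a$ minimize $|\widehat\Psi_1-R(\cdot)\widehat\Psi_0|$ over $[\beta_0-1,\beta_1-1]$, and define $\widehat\beta=\widehat a+1$.

We may assume that $x$ exceeds a large constant, since otherwise $|\widehat a-a|\le1\le Cx^{-\rho}$. Then (5) and Proposition 4(c) give $\widehat\Psi_0\ge nx^{-a}/C$, and
$$|R(\widehat a)-R(a)|\,\widehat\Psi_0\le2|\widehat\Psi_1-R(a)\widehat\Psi_0|\le Cnx^{-a-\rho}.$$
Because $R'\ge1/C$, we obtain $|\widehat a-a|\le Cx^{-\rho}$. The exceptional event adds at most $2/n$ to the risk. $\square$

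### 2.4 Proof of Theorem 2

The $T\times T$ Gram matrix $\mathsf G=(Y_s'Y_t)_{s,t}$ is distributed as $\sum_i\lambda_i^{-1}g_ig_i'$, where the $g_i$ are independent standard Gaussian vectors in $\mathbb R^T$. It determines the eigenvalues of $S$. If the eigenvectors of $K$ are drawn from Haar measure, independently of the spectrum, then the conditional law of the data given $\mathsf G$ does not depend on the spectrum. For both parts of the theorem it is therefore enough to compare laws of $\mathsf G$.

We first bound the influence of one small eigenvalue of $\Sigma$. We write $\|\cdot\|$ for the total variation norm of a signed measure.

**Proposition 2.** (HIDING A SMALL EIGENVALUE) *Let $p=T+m$ with $m\ge1$. Let $\lambda_1,\dots,\lambda_p\in(0,\Lambda]$, and let $U$ be the sum of the $T$ largest of them. Denote by $Q_t$ the law of $\sum_{i\le p}\lambda_i^{-1}g_ig_i'+t\,g_{p+1}g_{p+1}'$. Suppose that $r,b>0$ satisfy*
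$$(2r+r^2\Lambda)U\le m/3,\qquad b\le\min(r/2,1/\Lambda).$$
*If $\delta$ is a finitely supported signed measure on $(0,b]$ with $\int t^j\,d\delta=0$ for $0\le j<q$, then*
$$\Big\|\int Q_t\,d\delta(t)\Big\|^2\le4\sqrt p\,\|\delta\|^2\Big[\Big(\frac br\Big)^{2q}+\exp\Big(-\frac{m-1}{6(1+r\Lambda)^2}\Big)\Big].$$

*Proof.* We begin by representing the first sum as a mixture of Wishart matrices. The $p\times T$ matrix with rows $g_i'$ equals $OW^{1/2}$. Here $W$ is standard Wishart with $p$ degrees of freedom, and $O$ is independent of $W$ and uniform among matrices with orthonormal columns. The sum equals $W^{1/2}BW^{1/2}$, where $B=O'\mathrm{diag}(\lambda_i^{-1})O$.

This matrix has the same eigenvalues as $B^{1/2}WB^{1/2}$. Both have laws invariant under orthogonal conjugation, so they have the same law. We use the second form and condition on $B$, which is enough by convexity of the norm. By interlacing, the eigenvalues $\kappa_1,\dots,\kappa_T$ of $B^{-1}$ satisfy $\kappa_j\le\Lambda$ and $\sum_j\kappa_j\le U$.

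Form a $(p+1)\times T$ matrix with independent rows, the first $p$ standard Gaussian and the last $N(0,tB^{-1})$. Multiply it on the left by an independent Haar orthogonal matrix and call the result $Z$. Given $B$, the matrix of interest is distributed as $B^{1/2}Z'ZB^{1/2}$. The density of $Z$ relative to a standard Gaussian matrix is
$$\mathcal L_t(Z)=\mathbb E_u\,\ell_t(Z'u),\qquad \ell_t=\frac{dN(0,tB^{-1})}{dN(0,I)},$$
with $u$ uniform on the unit sphere of $\mathbb R^{p+1}$. The squared norm in the statement is therefore bounded by $\iint H(t,t')\,d\delta(t)\,d\delta(t')$, where $H(t,t')=\mathbb E\,\mathcal L_t\mathcal L_{t'}$ under the standard Gaussian law.

For unit vectors $u,v$, the coordinates of $Z'u$ and $Z'v$ form independent standard Gaussian pairs with correlation $\xi=u'v$. A Gaussian integral in the eigenbasis of $B$ gives
$$H(t,t')=\mathbb E_\xi\prod_{j=1}^T\big(1-\xi^2(1-t\kappa_j)(1-t'\kappa_j)\big)^{-1/2},$$
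where $\xi^2$ has the $\mathrm{Beta}(1/2,p/2)$ distribution. Substitute $y=\xi^2/(1-\xi^2)$ and put $z_j=1-(1-t\kappa_j)(1-t'\kappa_j)$. Then
$$H(t,t')=c_p\int_0^\infty y^{-1/2}(1+y)^{-(m+1)/2}\prod_{j=1}^T(1+yz_j)^{-1/2}\,dy,$$
where $c_p=\Gamma(\frac{p+1}2)/(\sqrt\pi\,\Gamma(\frac p2))\le\sqrt{p/(2\pi)}$. We split the integral at $y_0=\frac12(1+r\Lambda)^{-2}$, and use $\log(1+y)\ge2y/3$ for $y\le1/2$.

For $t,t'\in(0,b]$ all the $z_j$ are nonnegative. Since $\int_0^\infty y^{-1/2}(1+y)^{-1}dy=\pi$, the part with $y>y_0$ is at most $2\sqrt p\,e^{-(m-1)y_0/3}$.

For complex $t,t'$ of modulus at most $r$, we have $|z_j|\le(2r+r^2\Lambda)\kappa_j$. Hence $y_0|z_j|\le1/2$ and $\sum_j|z_j|\le m/3$. For $y\le y_0$ the product is analytic in $(t,t')$, and its modulus is at most $e^{my/3}\le(1+y)^{m/2}$. The part with $y\le y_0$ is thus analytic on this bidisc and bounded by $\sqrt p$. By Cauchy's estimate, its coefficient of $t^it'^j$ is at most $\sqrt p\,r^{-i-j}$ in modulus. Only the terms with $i,j\ge q$ survive integration against $\delta\otimes\delta$, and they contribute at most $4\sqrt p\,\|\delta\|^2(b/r)^{2q}$. $\square$

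We now construct two random spectra. For part (i) the value of $\phi$ is immaterial.

*Scales.* Let $a=\beta_0-1$ and $q=\lceil12J\rceil$, so that $q\asymp J$. With a small constant $c_2\le1/(1+3\phi)$ to be chosen below, set
$$b=c_2h\ \text{ for part (i)},\qquad b=\min\Big(c_2h,\frac1{4\phi q}\Big)\ \text{ for part (ii)},\qquad X=\Big\lceil\frac{2q^2}{\phi b}\Big\rceil .$$
Assume for now that $h>0$ and $X\le n^\gamma$. This implies $h\ge n^{-1/4}/C$. Put $\varepsilon=(\beta_1-\beta_0)X^{-\rho}$. In each part, $\varepsilon$ has the order of the claimed lower bound.

Note that $X^\varepsilon\le C$. From $|1-(X/y)^\varepsilon|\le X^\varepsilon\varepsilon|\log(X/y)|$ we get
$$|y^{-a}-X^\varepsilon y^{-a-\varepsilon}|\le C\min(y,X)^{-a-\rho}\le C\min(y,X)^{-a-\varepsilon-\rho},\qquad y\ge1. \tag{6}$$

*Intensities.* Let $c>0$ be a small constant. Consider the two measures on $[2,\infty)$ with tails
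$$cny^{-a}\qquad\text{and}\qquad cny^{-a}\min\{1,(X/y)^\varepsilon\}.$$
Let $\mu_0,\mu_1$ be their images under $y\mapsto\lfloor\min(y,n^{3/4})\rfloor$. The difference $\mu_1-\mu_0$ is supported on $[X,\infty)$. Comparing densities gives $\|\mu_1-\mu_0\|\le Ccn\varepsilon X^{-a}$.

To a point $D\ge2$ we attach the eigenvalue $\lambda(D)=1+\phi(D+1)$ of $K$, and we write $t(D)=1/\lambda(D)$. Define nodes $\Delta_1>\dots>\Delta_q$ by $\lambda(\Delta_j)=2q^2/(bj^2)$. For part (ii), round each $\Delta_j$ down to an integer. In both cases $2\le\Delta_j\le X/j^2$ and $t(\Delta_j)\le b$.

Let $P_1,\dots,P_q$ be the Lagrange basis polynomials for the points $t(\Delta_j)$. By Proposition 6, $|P_j(t(D))|\le2$ for $D\ge X$. Let $\zeta$ be the signed measure with mass $\int P_j(t(D))\,d(\mu_1-\mu_0)(D)$ at $\Delta_j$, and define
$$\nu_0=\mu_0+\zeta^+,\qquad\nu_1=\mu_1+\zeta^- .$$
Then $\nu_1-\nu_0=\mu_1-\mu_0-\zeta$. Its image $\delta$ under $D\mapsto t(D)$ is supported in $(0,b]$ and annihilates all polynomials of degree less than $q$.

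At most $\sqrt{X/y}$ nodes exceed $y$, and none exceeds $X$. Therefore
$$|\zeta|(y,\infty)\le CcnX^{-a-\rho}\sqrt{X/y}\le Ccny^{-a-\rho},\qquad 1\le y\le X. \tag{7}$$
In particular $\|\delta\|\le Cn$ and $\nu_l(y,\infty)\le Ccny^{-a}$, with $C$ independent of $c$ and $c_2$. We choose $c$ so that $\int D\,d\nu_l\le n/40$ for $l=0,1$.

*Spectra.* Under hypothesis $l\in\{0,1\}$, draw a Poisson point process $\Pi$ with intensity $\nu_l$. If its points sum to more than $n/10$, discard all of them. The spectrum of $K$ consists of

- $\lambda(D)$ for each point $D$ of $\Pi$;
- one special eigenvalue $\lambda(n)$;
- $1+\phi$ with multiplicity $\lfloor n/2\rfloor$;
- $1$ with the remaining multiplicity.

We check (1) with $\beta=\beta_0+l\varepsilon$. Write $a_l=a+l\varepsilon$. By (6) and (7),
$$|\nu_l(y,\infty)-cX^{l\varepsilon}ny^{-a_l}|\le Cn\min(y,n^\gamma)^{-a_l-\rho},\qquad y\ge1. \tag{8}$$
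Here rounding costs $O(ny^{-a_l-1})$ and the cutoff at $n^{3/4}$ costs $O(n^{1/4})$, and both are within the right side.

By Bernstein's inequality and a union bound, with probability $1-o(1)$ every count $\Pi(y,\infty)$ is within $C(\sqrt{ny^{-a_l}\log n}+\log n)$ of its mean. Since $\gamma(a_l+2\rho)\le(\beta_1+1)/4<1$, the counts also satisfy (8). As $\rho\le1$, the affine map $D\mapsto\lambda(D)$ and the remaining eigenvalues affect only the constants. So the spectrum satisfies (1) when $M$ is large.

*Indistinguishability.* For $\theta\in[0,1]$, let $\mathbb P_\theta$ correspond to the intensity $(1-\theta)\nu_0+\theta\nu_1$. Differentiating the Poisson probabilities, and using that $\nu_1-\nu_0$ has total mass zero, gives
$$\frac d{d\theta}\mathbb P_\theta(\mathsf G\in E)=\mathbb E_\theta\int\mathbb P(\mathsf G\in E\mid\Pi+D)\,d(\nu_1-\nu_0)(D), \tag{9}$$
where $\Pi+D$ denotes $\Pi$ with one more point at $D$.

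All points are at most $n^{3/4}$. Hence their sum is at most $n/20$, except with probability $\exp(-n^{1/4}/C)$. In that case the spectrum built from $\Pi+D$ consists of $\lambda(D)$ and $n-1$ eigenvalues that do not depend on $D$. We apply Proposition 2 to those among the latter that are at most $\Lambda$. The others add an independent matrix to $\mathsf G$, which cannot increase total variation. There are two cases.

1. If $T>n/2$, take $\Lambda=C_0/h$ with $C_0$ so large that the expected number of points with $\lambda(D)>\Lambda$ is at most $hn/8$. Except with probability $\exp(-n^{3/4}/C)$, there are at most $hn/4$ such points. Then $m\ge hn/2$ and $U\le(1+\phi)n$. Take $r=c_1h$.
2. If $T\le n/2$, take $\Lambda=1+\phi$. Then $m\ge n/3$ and $U\le(1+\phi)T$. Take $r=c_1(n/T)^{1/4}$.

In both cases a small constant $c_1$ ensures that $(2r+r^2\Lambda)U\le m/3$, and we have $m/(1+r\Lambda)^2\ge\sqrt n/C$. Now choose $c_2\le c_1/2$ small enough that $b\le1/\Lambda$. Then $b\le r/2$ and
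$$b/r\le(en/T)^{-1/4}=n^{-1/(4J)},\qquad\text{so that}\qquad(b/r)^q\le n^{-3}.$$
By Proposition 2, the inner integral in (9) is $O(n^{1/4}\cdot n\cdot n^{-3})$. The exceptional configurations contribute at most $\|\delta\|$ times their probability. Integrating over $\theta$ shows that the two laws of $\mathsf G$ are at total variation distance $o(1)$, uniformly in $T$.

Consequently, under one of the two priors any estimator errs by at least $\varepsilon/2$ with probability $1/2-o(1)$. Each prior lies in $\mathcal S$ with probability $1-o(1)$. This proves (i) when $h>0$ and $X\le n^\gamma$.

*Networks.* In part (ii) all points of $\Pi$ are integers. A star with $D$ leaves has Laplacian eigenvalues $0$, $D+1$, and $1$ with multiplicity $D-1$. Take one such star for each point of $\Pi$, and one more star with
$$D_*=\lfloor n/2\rfloor+1-\sum_{D\in\Pi}(D-1)\ge n/3$$
leaves. These stars use $\lfloor n/2\rfloor+2(|\Pi|+1)\le n$ vertices. Leave the other vertices isolated. The degrees satisfy (1) with probability $1-o(1)$, by (8) and the same concentration bound.

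The spectrum of $I+\phi L$ is the one constructed above, except that the special eigenvalue is $\lambda(D_*)$ in place of $\lambda(n)$. Outside the exceptional configurations, apply Proposition 2 to the difference of the unit masses at $t(D_*)$ and $t(n)$, with the same $\Lambda$ and $r$, with $q=1$, and with $C/n$ in the role of $b$. The replacement changes the law of $\mathsf G$ by $O(n^{1/4}/(nh))=o(1)$. This proves (ii) when $h>0$ and $X\le n^\gamma$.

*The remaining case.* If $h=0$ or $X>n^\gamma$, the claimed bound is of order $n^{-\gamma\rho}$. Redefine $X=\lceil n^\gamma\rceil$ and $\varepsilon=(\beta_1-\beta_0)X^{-\rho}$. Build a forest as above from a Poisson process with intensity $\mu_0$, and fix a realization whose counts satisfy (8) with $l=0$. By (6), its degrees and the eigenvalues of $I+\phi L$ satisfy (1) with both exponents $\beta_0$ and $\beta_0+\varepsilon$. Any estimator has risk at least $\varepsilon/2$ for one of them, even if it is given $K$. $\square$

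## 3 Illustration: The Hill Estimator

For $T\ge n$, let $\widehat\lambda_1\ge\dots\ge\widehat\lambda_n$ be the eigenvalues of the sample concentration matrix $TS^{-1}$. The Hill estimator of $\beta$ is $1+1/H_k$, where
$$H_k=\frac1k\sum_{i\le k}\log(\widehat\lambda_i/\widehat\lambda_{k+1}).$$
Theorem 1 gives a polynomial rate at $T=n$. Proposition 1 also shows that the Hill estimator measures only sampling noise there.

**Proposition 3.** (A SPURIOUS POWER LAW) *Suppose that $\lambda_n\ge1$ and that $\sup_nn^{-1}\sum_i\lambda_i\mathbb 1_{\{\lambda_i>A\}}\to0$ as $A\to\infty$. If $k$ is a deterministic sequence with $k/\log n\to\infty$, $k/n\to0$ and $0\le T-n=o(k)$, then $1+1/H_k\to3/2$ in probability.*

In the network model, the condition on $K$ holds whenever the degrees are uniformly integrable. This is because $L$ is at most twice the degree matrix in the positive semidefinite order.

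*Proof.* Put $m=T-n$ and work on the event of Proposition 1. Uniformly in $j$,
$$e_j(S^{-1})=\frac{e_{n-j}(S)}{e_n(S)}=e_j(K)\frac{m!}{(m+j)!}\,e^{O(\log n)}.$$
We always have $j!\,e_j(K)\le(\mathrm{tr}K)^j$ and $m!/(m+j)!\le1/j!$. For $j\asymp k$, both bounds are sharp up to a factor $e^{o(k)}$. For the first, use $j!\,e_j(K)\ge(\sum_{\lambda_i\le A}\lambda_i-jA)^j$ with $A$ large. For the second, use $\log\binom{m+j}{m}=o(k)$.

Let $\kappa_1\ge\dots\ge\kappa_n$ be the eigenvalues of $k^2S^{-1}/\mathrm{tr}K$. For fixed $z>0$, the series $\sum_j(zk^2)^j/j!^2$ is at most $e^{2k\sqrt z}$, and its term with $j=\lfloor k\sqrt z\rfloor$ equals $e^{2k\sqrt z+o(k)}$. Therefore $k^{-1}\sum_i\log(1+z\kappa_i)\to2\sqrt z$.

With $G_n(y)=k^{-1}\#\{i:\kappa_i>y\}$ and $G(y)=2/(\pi\sqrt y)$, this says that
$$\int_0^\infty\frac{zG_n(y)}{1+zy}\,dy\to\int_0^\infty\frac{zG(y)}{1+zy}\,dy\qquad\text{for all }z>0.$$
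The functions $z(1+y)/(1+zy)$ are continuous on $[0,\infty]$. They determine finite measures there, since expanding at $z=1$ yields all powers of $1/(1+y)$. Hence $G_n(y)\,dy/(1+y)$ converges weakly to $G(y)\,dy/(1+y)$, and by monotonicity $G_n\to G$ pointwise. It follows that $\kappa_{k+1}\to4/\pi^2$ and
$$H_k=\int_{\kappa_{k+1}}^\infty\frac{G_n(y)}y\,dy\to\int_{4/\pi^2}^\infty\frac{G(y)}y\,dy=2.\qquad\square$$

## 4 Conclusions

For Gaussian data and under condition (1), we have found the minimax rate for the power-law exponent of a concentration spectrum at every sample size. The result supports the proposal to read the degree exponent of a partial correlation network from eigenvalues. Once $T\ge n$, the sample spectrum gives the same rate as the network itself, although near $T=n$ the plain Hill estimator can miss this information entirely. When $T$ falls short of $n$ by a fixed proportion, no eigenvalue-based method does better than a logarithmic rate.

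Some questions remain. For unweighted networks with $T<n-n/\log n$, our bounds differ by a factor of at most $C(\log n)^\rho$. Our estimator uses the value of $\gamma$. Its constants were chosen for ease of proof, and we make no claim about its performance in panels of moderate size.

## A Auxiliary Results

**Proposition 4.** (TEST FUNCTIONS) *For every integer $k\ge1$, the functions $\psi=\psi_0,\psi_1$ in (4) have the following properties, with an absolute constant $C$.*

*(a) $\psi(s)$ is a polynomial of degree at most $5k$ in $v=1/(1+k^2s)$, and its coefficients have absolute sum at most $6^{5k}$.*

*(b) $\psi(0+)=0$, $|\psi'(s)|\le C\min(s^2,s^{-2})$ and $|\psi''(s)|\le C\min(s,1)$.*

*(c) For $a\in[1,2]$ we have $1/C\le I_l(a)\le C$ and $(I_1/I_0)'(a)\ge1/C$.*

*Proof.* (a) With $\vartheta=\omega(s)/k$ we have $v=\sin^2\vartheta$ and $s=(1-v)/(k^2v)$. The function $\sin^2k\vartheta$ is a polynomial of degree $k$ in $v$ that vanishes at $v=0$. Hence $s\sin^2\omega$ is also a polynomial of degree $k$. Both lie in $[0,1]$ for $v\in[0,1]$, because $\omega\le s^{-1/2}$.

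So $\psi$ has degree at most $5k$ and is bounded by one on $[0,1]$. By V. Markov's inequality, its coefficients are dominated in modulus by those of the Chebyshev polynomial of degree $5k$ for $[0,1]$. These have absolute sum at most $(3+\sqrt8)^{5k}$.

(b) We have $\omega'(s)=-\frac12s^{-3/2}(1+1/(k^2s))^{-1}$. Thus $|\omega'|\le s^{-3/2}$ and $|\omega''|\le Cs^{-5/2}$, which gives the bounds for $s\le2$. The function $g(z)=z^{-1}\sin(k\arctan(z/k))$ is even, analytic and bounded uniformly in $k$ on $|z|\le3/4$. At $z=s^{-1/2}$ we have $\psi_0=g^{10}$ and $\psi_1=z^2g^{10}$. So $\psi$ is a uniformly bounded analytic function of $1/s$ on $|1/s|\le9/16$, which gives the bounds for $s\ge2$.

(c) We have $\psi\le\min(s^4,1)$. On $[1,2]$ we have $\psi\ge1/C$, since $\arctan(2^{-1/2})\le\omega\le1$ there. This proves the bounds on $I_l$.

Let $s,\tilde s$ be independent with density $\psi_0(s)s^{-a-1}/I_0(a)$. Then $I_1(a)/I_0(a)=\mathbb E(1/s)$, and its derivative in $a$ is
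$$\mathrm{Cov}(1/s,-\log s)=\tfrac12\,\mathbb E\big[(1/s-1/\tilde s)(\log\tilde s-\log s)\big].$$
The integrand is nonnegative, and the density is bounded below on $[1,2]$. $\square$

**Proposition 5.** (EIGENVALUES AND DEGREES) *Let $(K,\beta)\in\mathcal S\cup\mathcal G$ and $a=\beta-1$. There is $c_K\in[1/C,C]$ such that, for $l=0,1$ and $1\le x\le n^\gamma$, uniformly in $k$,*
$$\sum_i\psi_l\Big(\frac{\lambda_i-1}x\Big)=nx^{-a}\big(c_K\,a\,I_l(a)+O(x^{-\rho})\big).$$

*Proof.* Write $f(y)=\psi_l(y/x)$. Let $d_i=\lambda_i-1$ in the class $\mathcal S$, and let $d_i$ be $\phi$ times the degree of vertex $i$ in the class $\mathcal G$. By (1), the counting function $N(y)=\#\{i:d_i>y\}$ satisfies
$$|N(y)-c_Kny^{-a}|\le Cn\min(y,n^\gamma)^{-a-\rho}\qquad\text{for all }y>0.$$
Insert this into $\sum_if(d_i)=\int_0^\infty f'(y)N(y)\,dy$. By Proposition 4(b) and $a+\rho\le\beta_1<3$, the sum $\sum_if(d_i)$ has the stated expansion. This settles $\mathcal S$.

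For $\mathcal G$ we must compare $\mathrm{tr}f(\phi L)$ with $\sum_if(d_i)$. Let $y_1=n^{\gamma(a+\rho)/a}$. Then $N(y)\le Cny^{-a}$ for $y\le y_1$, and $N(y_1)\le Cnx^{-a-\rho}$. Delete the rows and columns of $\phi L$ with $d_i>y_1$. By interlacing, this changes each of the two sums by at most $N(y_1)\int|f'|\le Cnx^{-a-\rho}$.

Write the remaining matrix as $H=\mathsf D-\mathsf A$, with $\mathsf D=\mathrm{diag}(d_i)$. Diagonal dominance gives $0\preceq H\preceq2\mathsf D$, and we have $(\mathsf A^2)_{ii}\le\phi d_i$. Let $(y_j,u_j)$ be orthonormal eigenpairs of $H$. Since $\sum_ju_j(i)^2y_j=d_i$,
$$\mathrm{tr}f(H)-\sum_if(d_i)=\sum_{i,j}u_j(i)^2\big[f(y_j)-f(d_i)-f'(d_i)(y_j-d_i)\big].$$
Put $g(y)=y/(x+y)$. By Proposition 4(b), the bracket is at most $Cx^{-2}(g(d_i)+g(y_j))(y_j-d_i)^2$ in modulus. Also $(d_i-y_j)u_j(i)=(\mathsf Au_j)(i)$. The whole expression is therefore bounded in modulus by
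$$Cx^{-2}\big[\mathrm{tr}(\mathsf A\,g(\mathsf D)\mathsf A)+\mathrm{tr}(\mathsf A\,g(H)\mathsf A)\big].$$
The function $g$ is operator monotone, so $g(H)\preceq g(2\mathsf D)\preceq2g(\mathsf D)$. The bound is thus at most
$$Cx^{-2}\sum_{d_i\le y_1}\frac{d_i^2}{x+d_i}\le Cx^{-2}\int_0^\infty ny^{-a}\min(y/x,1)\,dy\le Cnx^{-a-1},$$
where we used $1<\beta_0-1\le a\le\beta_1-1<2$. Since $\rho\le1$, the claim follows. $\square$

**Proposition 6.** (EXTRAPOLATION WEIGHTS) *Let $\ell_j^0=2q^2/(bj^2)$ for $j=1,\dots,q$. Suppose either that $\ell_j=\ell_j^0$ for all $j$, or that $\phi bq\le1/4$ and $\ell_j^0-\phi<\ell_j\le\ell_j^0$ for all $j$. Then the Lagrange basis polynomials $P_j$ for the points $1/\ell_j$ satisfy $|P_j(t)|\le2$ for $0\le t\le1/\ell_1$.*

*Proof.* All the points lie at or to the right of $t$, so
$$|P_j(t)|\le|P_j(0)|=\prod_{i\ne j}\frac{\ell_j}{|\ell_j-\ell_i|}.$$
For $\ell=\ell^0$ this product equals
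$$\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,q!^2}{(q-j)!(q+j)!}=2\prod_{i=1}^j\Big(1-\frac j{q+i}\Big)\le2e^{-j^2/(2q)}.$$
In the second case the numerators do not increase. Since $|\ell_i^0-\ell_j^0|\ge2q|i-j|/(bj^2)$, the $i$-th denominator shrinks by a fraction of at most $\phi bj^2/(2q|i-j|)\le1/8$. The product therefore grows by a factor of at most $\exp(2\phi b(1+\log q)j^2/q)\le e^{j^2/(2q)}$. $\square$

**Proposition 7.** (CHUNG–LU GRAPHS) *Fix $\beta\in(2,3)$, $\alpha\in(0,1/2)$ and $c_0>0$, and put $a=\beta-1$. Let*
$$w_i=c_0\Big(\frac{i+i_0-1}n\Big)^{-1/a},\qquad i_0=n(c_0n^{-\alpha})^a,\qquad W=\sum_iw_i.$$
*Join distinct vertices $i,j$ independently with probability $w_iw_j/W$. For $M$ large, with probability tending to one, the degrees satisfy (1) with $\rho=1$ and $\gamma=\min\{1/4,\alpha a/\beta\}$.*

*Proof.* Let $N(y)$ be the number of degrees exceeding $y$. A sum of independent Bernoulli variables with means $p_j$ is within total variation distance $\sum p_j^2/\sum p_j$ of the Poisson law with the same mean (Barbour and Hall, 1984). The degree of vertex $i$ has mean $w_i-w_i^2/W$. Replacing each degree by a Poisson variable with mean $w_i$ therefore changes $\mathbb EN(y)$ by at most
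$$C\sum_iw_i^2/W\le Cn^{\alpha(2-a)}\le Ci_0 .$$

The number of weights exceeding $w$ is $n\min\{1,(c_0/w)^a\}+O(i_0)$, uniformly in $w$. With $l=\lfloor y\rfloor$, it follows that
$$\mathbb EN(y)=n\int_0^\infty\min\{1,(c_0/w)^a\}\frac{e^{-w}w^l}{l!}\,dw+O(i_0)=c_0^any^{-a}+O(ny^{-\beta}+i_0).$$
The second step uses $\Gamma(l+1-a)/l!=l^{-a}(1+O(1/l))$. By the choice of $\gamma$, we have $i_0\le Cn^{1-\gamma\beta}$.

Finally, $N(y)$ is a sum of indicators $Z_i$, and each edge affects two of them. The generalized Hölder inequality (Finner, 1992) gives
$$\mathbb E\prod_ie^{\theta Z_i}\le\prod_i(\mathbb Ee^{2\theta Z_i})^{1/2}\qquad\text{for all real }\theta.$$
Bernstein's inequality thus holds with its exponent halved. With probability tending to one, $|N(y)-\mathbb EN(y)|\le C(\sqrt{\mathbb EN(y)\log n}+\log n)$ for all $y$. Since $\gamma(\beta+1)<1$, this is at most $Cn\min(y,n^\gamma)^{-\beta}$. $\square$
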